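\documentclass[conference]{IEEEtran}
\usepackage{amsfonts,amsmath,amssymb}

\newtheorem{theorem}{\indent Theorem}[section]
\newtheorem{lemma}[theorem]{\indent Lemma}
\newtheorem{proposition}[theorem]{\indent Proposition}
\newtheorem{EXAMPLE}{\indent Example}[section]
\newenvironment{example}{\begin{EXAMPLE}\rm}{\end{EXAMPLE}}

\newcommand{\AWGNC}{\mbox{\tiny\rm AWGNC}}
\newcommand{\BSC}{\mbox{\tiny\rm BSC}}
\newcommand{\maxfrac}{\mbox{\tiny\rm max-frac}}
\newcommand{\dual}{^{\perp}}
\newcommand{\code}{\mathcal{C}}
\newcommand{\cH}{\boldsymbol{H}}
\newcommand{\cG}{\boldsymbol{G}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\weight}{\mathsf{w}}
\newcommand{\entropy}{\mathsf{H}}
\newcommand{\ff}{\mathbb{F}}
\newcommand{\rr}{\mathbb{R}}
\newcommand{\bldu}{\boldsymbol{u}}
\newcommand{\bldv}{\boldsymbol{v}}
\newcommand{\bldx}{\boldsymbol{x}}

\title{On the Pseudocodeword Redundancy of\\
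  Random Binary Linear Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
  We give a short, self-contained proof of a theorem of Zumbr\"agel,
  Flanagan, and Skachek: a random binary linear code of fixed rate
  $0<R<1$ has infinite AWGNC, BSC, and max-fractional pseudocodeword
  redundancy, with probability tending to one as the length grows. One
  vector, depending only on the length, settles all three cases, and
  the Gilbert-Varshamov bound is not needed. Separately, we recover
  their estimates for the gap between pseudoweight and distance in such
  codes, with a smaller constant for the AWGNC.
\end{abstract}


\section{Introduction}

A linear-programming decoder can be misled by vectors that are not
codewords. These vectors, the pseudocodewords, are determined by the
parity-check matrix $\cH$ that represents the code $\code$, and the
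harm they do on a given channel is measured by their
\emph{pseudoweight}~\cite{FKKR,KV-long-paper}. The least pseudoweight
is never larger than the minimum distance $D$, and one may try to raise
it to $D$ by appending redundant checks to $\cH$. The
\emph{pseudocodeword redundancy} (or pseudoredundancy) of $\code$
counts the rows that are needed for this.

For the erasure channel, Schwartz and Vardy~\cite{Schwartz-Vardy}
showed that $D$ can always be reached. Kelley and
Sridhara~\cite{Kelley-Sridhara} conjectured the same for the binary
symmetric channel (BSC). Zumbr\"agel, Flanagan, and
Skachek~\cite[Cor.~4.2 and~4.4]{ZFS} proved that, on the contrary,
almost all long binary linear codes of a fixed rate $0<R<1$ have
infinite pseudoredundancy, both for the BSC and for the additive white
Gaussian noise channel (AWGNC). Their proof reappears in the journal
version~\cite[Th.~3.2 and~3.5]{ZSF}, from which the later
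work~\cite{LZGW} quotes the result; we know of no other proof.

That proof treats the two channels separately. For each of them it
builds a pseudocodeword from the dual distance of $\code$, applies the
Gilbert-Varshamov bound to $\code\dual$ to estimate the pseudoweight
asymptotically, and applies the same bound to $\code$ to estimate $D$.
The max-fractional case then follows from a comparison of pseudoweights
in~\cite{KV-long-paper}.

In this work, we use only the vector with $t=\lceil\sqrt n\,\rceil$
entries equal to $t$ and all other entries equal to $1$, where $n$ is
the length. All three of its pseudoweights are at most $4t$. It
certifies infinite pseudoredundancy unless $\code$ or $\code\dual$ has
a nonzero word of weight at most $4t$, and the trivial bound $n^{4t}$
on the number of such words makes this unlikely. Thus the second
pseudocodeword, the entropy estimates, and the comparison of
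pseudoweights are all dispensed with. The whole proof consists
of~(\ref{eq:membership}), Lemma~\ref{lemma:basic}, and
Theorem~\ref{thm:main}. In Section~\ref{sec:gap}, on which the theorem
does not depend, we show that the same lemma also gives the
quantitative bounds of~\cite{ZFS} for random codes.

The ingredients have the following origins. Two-valued pseudocodewords
of this kind were used by Vontobel and Koetter~\cite[Lemma~5 and
Ex.~11]{KV-threshold} to bound decoding thresholds. The BSC estimate in
Lemma~\ref{lemma:basic}, with its proof, is that
of~\cite[Lemma~4.3]{ZFS}. Our union bound is a crude form of the usual
first-moment argument for random codes. What we add is that the same
vector serves for the AWGNC at the cost of a factor of two, and that
balancing its two parameters makes the crude count sufficient.


\section{General Settings}

Let $\code\subseteq\ff_2^n$ be a linear code with minimum distance $D$,
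and let $\cI=\{1,\dots,n\}$. A \emph{parity-check matrix} of $\code$ is
any binary matrix $\cH$ with $\ker\cH=\code$. Its rows may be
dependent, and they all lie in the dual code $\code\dual$. Write
$\cI_j$ for the support of row $j$. The \emph{fundamental cone}
$\cK(\cH)$, whose elements are the \emph{pseudocodewords}, consists of
the nonnegative vectors $\bldx\in\rr^n$ such that
\begin{equation}\label{eq:cone}
  x_\ell \le \sum_{i\in\cI_j\setminus\{\ell\}} x_i
  \quad\text{for all $j$ and all $\ell\in\cI_j$} \; .
\end{equation}

For a nonzero nonnegative vector $\bldx$ with coordinate sum $S$, put
\[
  \weight_{\AWGNC}(\bldx)=\frac{S^2}{\sum_i x_i^2} \; , \qquad
  \weight_{\maxfrac}(\bldx)=\frac{S}{\max_i x_i} \; .
\]
Let $\Phi(i)$ be the sum of the $i$ largest coordinates of $\bldx$, for
$i=0,\dots,n$, and extend $\Phi$ to $[0,n]$ by linear interpolation.
Then
\[
  \weight_{\BSC}(\bldx)=2\,\Phi^{-1}(S/2) \; .
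\]
For each of these three pseudoweights $\weight$, we denote by
$\weight^{\min}(\cH)$ its minimum over the nonzero vectors of
$\cK(\cH)$. The corresponding \emph{pseudoredundancy} $\rho(\code)$ is
the least number of rows of a parity-check matrix with
$\weight^{\min}(\cH)=D$, and is $\infty$ if there is no such matrix.

Let $0<k<n$. As in~\cite{ZSF}, a \emph{random code} of length $n$ and
rate $k/n$ is the row space $\code$ of a uniformly random binary
$k\times n$ matrix $\cG$. For each nonzero $\bldv\in\ff_2^n$,
\begin{equation}\label{eq:membership}
  \Pr(\bldv\in\code)\le 2^{k-n} \; , \qquad
  \Pr(\bldv\in\code\dual)\le 2^{-k} \; ,
\end{equation}
because $\bldu\cG$ is uniform in $\ff_2^n$ for each of the $2^k-1$
nonzero vectors $\bldu\in\ff_2^k$, and $\cG\bldv^T$ is uniform in
$\ff_2^k$.

We use nothing about the distribution except~(\ref{eq:membership}), so
our results also hold in the other two customary models. For the kernel
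of a uniformly random $(n-k)\times n$ matrix, exchange the roles of
$\code$ and $\code\dual$. For a uniformly random $k$-dimensional
subspace, the two probabilities are $(2^k-1)/(2^n-1)$ and
$(2^{n-k}-1)/(2^n-1)$ by symmetry.


\section{A Basic Bound}

The following lemma treats the three pseudoweights together.

\begin{lemma}\label{lemma:basic}
  Let $t$ and $h$ be positive integers with $0\le n-t\le th$. Let
  $\code$ be a binary linear code of length $n$ whose dual has no
  nonzero word of weight at most $h$. Then every parity-check matrix
  $\cH$ of $\code$ satisfies
  \begin{gather*}
    \weight_{\AWGNC}^{\min}(\cH)\le 4t \; , \\
    \weight_{\BSC}^{\min}(\cH)\le 2t \; , \qquad
    \weight_{\maxfrac}^{\min}(\cH)\le 2t \; .
  \end{gather*}
\end{lemma}

\begin{IEEEproof}
  Let
  \[
    \bldx=(\underbrace{h,\dots,h}_{t},\underbrace{1,\dots,1}_{n-t}) \; .
  \]
  A nonzero row of $\cH$ has weight at least $h+1$. Hence
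  in~(\ref{eq:cone}) the right side is at least $h$, while the left side
  is at most $h$, and so $\bldx\in\cK(\cH)$.

  The coordinate sum is $S=th+n-t\le 2th$. Therefore
  $\Phi(t)=th\ge S/2$, which gives $\weight_{\BSC}(\bldx)\le 2t$.
  Also $\weight_{\maxfrac}(\bldx)=S/h\le 2t$, and
  \begin{equation}\label{eq:awgnc}
    \weight_{\AWGNC}(\bldx)\le\frac{S^2}{th^2}\le 4t \; ,
  \end{equation}
  as required.
\end{IEEEproof}


\section{Pseudoredundancy of Random Codes}

We now prove the theorem of~\cite{ZFS}, with an explicit bound on the
exceptional probability.

\begin{theorem}\label{thm:main}
  Let $\code$ be a random binary linear code of length $n$ and rate
  $k/n$, where $0<k<n$, and let $t=\lceil\sqrt n\,\rceil$. Except with
  probability at most
  \begin{equation}\label{eq:failure}
    n^{4t}\,\bigl(2^{k-n}+2^{-k}\bigr) \; ,
  \end{equation}
  every parity-check matrix $\cH$ of $\code$ satisfies
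  \[
    \weight^{\min}(\cH)\le 4t<D
  \]
  for all three pseudoweights, and consequently
  \[
    \rho_{\AWGNC}(\code)=\rho_{\BSC}(\code)=\rho_{\maxfrac}(\code)
    =\infty \; .
  \]
  If $n\to\infty$ and $k/n\to R$ with $0<R<1$,
  then~(\ref{eq:failure}) tends to zero.
\end{theorem}

\begin{IEEEproof}
  There are at most $n^{4t}$ nonzero words of weight at most $4t$,
  since the support of each is the set of entries of a tuple in
  $\cI^{4t}$. By~(\ref{eq:membership}), the probability that one of
  them lies in $\code$ or in $\code\dual$ is at
  most~(\ref{eq:failure}). If none does, then $D>4t$, and
  Lemma~\ref{lemma:basic} with $h=t$ gives $\weight^{\min}(\cH)\le 4t$
  for every $\cH$. Finally, $n^{4t}=2^{o(n)}$, whereas $k$ and $n-k$
  grow linearly when $k/n\to R\in(0,1)$.
\end{IEEEproof}

We remark that the rate may also approach $0$ or $1$: the
bound~(\ref{eq:failure}) tends to zero as long as
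$\min\{k,n-k\}\ge 5\sqrt n\,\log_2 n$.


\section{The Size of the Gap}\label{sec:gap}

The argument in~\cite{ZFS} shows along the way that, at a fixed rate,
the minimum pseudoweights stay bounded while $D$ grows linearly. This
too follows from Lemma~\ref{lemma:basic}, by taking $t$ constant. The
constants in~\cite{ZFS} involve the entropy function
$\entropy_2(p)=-p\log_2p-(1-p)\log_2(1-p)$, so to match them we do need
the classical Gilbert-Varshamov count, which we include in the proof.

\begin{proposition}\label{prop:gap}
  Fix $0<R<1$ and $\delta,\mu\in(0,1/2)$ with
  $\entropy_2(\delta)<1-R$ and $\entropy_2(\mu)<R$. Let $\code$ be a
  random binary linear code of length $n$ and rate $k/n\to R$. With
  probability tending to $1$ as $n\to\infty$, we have $D>\delta n$, and
  every parity-check matrix $\cH$ of $\code$ satisfies
  \begin{gather*}
    \weight_{\AWGNC}^{\min}(\cH)\le 4/\mu+1 \; , \\
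    \weight_{\BSC}^{\min}(\cH)\le 2\lceil 1/\mu\rceil \; , \quad
    \weight_{\maxfrac}^{\min}(\cH)\le 2\lceil 1/\mu\rceil \; .
  \end{gather*}
\end{proposition}

\begin{IEEEproof}
  For $0<p<1/2$, give each word of weight $w$ the mass
  $p^w(1-p)^{n-w}$. The total mass is $1$, and each word of weight at
  most $pn$ has mass at least $2^{-n\entropy_2(p)}$, so there are at
  most $2^{n\entropy_2(p)}$ such words. By~(\ref{eq:membership}), except
  with probability at most
  \[
    2^{n\entropy_2(\delta)+k-n}+2^{n\entropy_2(\mu)-k}=o(1) \; ,
  \]
  we have $D>\delta n$ and $\code\dual$ has no nonzero word of weight
  at most $\mu n$.

  Take $h=\lfloor\mu n\rfloor$ and $t=\lceil 1/\mu\rceil$, so that
  $t(h+1)\ge n$. For large $n$, Lemma~\ref{lemma:basic} applies and
  gives the BSC and max-fractional bounds. For the AWGNC we use the
  middle term of~(\ref{eq:awgnc}). As $n\to\infty$,
  \[
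    \frac{S^2}{th^2}\;\longrightarrow\;
    t+\frac{2}{\mu}+\frac{1}{t\mu^2}
    \;\le\; t+\frac{3}{\mu}\;<\;\frac{4}{\mu}+1 \; ,
  \]
  which proves the remaining bound for large $n$.
\end{IEEEproof}

The corresponding bounds in~\cite{ZFS} are $2/\mu+2$ for the BSC and
$(1+1/\mu)^2+o(1)$ for the AWGNC. Proposition~\ref{prop:gap} implies
both. Its AWGNC constant is strictly smaller at every rate, since
$4/\mu+1<(1+1/\mu)^2$ for $0<\mu<1/2$.

\begin{example}
  For $R=1/2$ we may take $\delta=\mu=0.11$. Almost all long binary
  linear codes of this rate therefore have $D>0.11\,n$, and yet
  $\weight_{\AWGNC}^{\min}(\cH)<37.4$ for every parity-check matrix
  $\cH$. The bound of~\cite{ZFS} is about $101.8$ in this case.
\end{example}


\end{document}
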